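# Online Scheduling of Weakly Consistent P-time Event Graphs under Random Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A switched P-time event graph models a plant whose time-window constraints depend on a sequence of orders. It is weakly consistent if every admissible finite sequence can be processed when the whole sequence is known in advance. We show that, for random orders, very little of this knowledge is needed. We assume finitely many modes, rational time windows, a known batch size $K$, and orders drawn from a known irreducible Markov chain. If the system is weakly consistent, a preview of $O(\log K)$ orders suffices. With probability at least $1-K^{-r}$, for any fixed $r$, no constraint is violated and every firing occurs within $O(\sqrt{K\log K})$ of its earliest time under complete information. Neither order of growth can be improved in general. If the system is not weakly consistent, the probability of completing the batch is exponentially small, even with complete information.

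## 1 Introduction

In an electroplating line or a bakery, a part that waits too long is lost. P-time event graphs (P-TEGs) capture such plants by attaching a window of allowed residence times to each place [1]. A P-TEG is *consistent* if it can run forever without violating a window. Zorzenon, Balun and Raisch [2] observed that intermittent production asks for less: it is enough that a batch of any announced size can be completed. They called this property *weak consistency* and showed how to verify it in strongly polynomial time. Consistency can also be verified in polynomial time [3, 4], and the states from which the plant can run forever can be computed [5].

The plants that motivated [2] change their mode of operation as orders arrive. Switched max-plus linear-dual inequalities describe this situation. They have been analyzed for fixed periodic and intermittently periodic mode sequences [6], and used to optimize finite ones [7]. In these works the sequence is known before the first firing. This assumption matters, because upper bounds propagate backwards: the last order of a batch may dictate the first firing time. Weak consistency thus appears to be a purely offline guarantee.

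In this paper, we prove that it is also the exact condition for online operation under random demand. We consider finitely many modes with rational windows, and orders that form an irreducible Markov chain. The scheduler knows the chain and the batch size $K$, and it controls all firing times. Theorem 1 gives the following alternative.

- Without weak consistency, even a scheduler that sees the whole batch succeeds only with exponentially small probability.
- With weak consistency, a scheduler that sees $O(\log K)$ orders ahead succeeds with high probability. It delays every firing by only $O(\sqrt{K\log K})$ compared with the earliest offline trajectory.

Examples show that both bounds are attained. We also prove a deterministic counterpart, Theorem 2. Every weakly consistent system in this class has a *synchronizing word*, and a scheduler that knows $K$ never has to look beyond the next occurrence of that word.

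Three obstacles have to be overcome. First, a weakly consistent plant may have no state from which it can run forever, so there is no invariant set to remain in. Second, differences between firing times may have to grow with $K$, so the problem is not a game on a fixed finite state space. Third, some constraints have no slack, and no safety margin can absorb an error in them.

With lower bounds only, earliest trajectories are causal, and their growth is the subject of stochastic max-plus theory [8–10]. We borrow the idea of regenerating at a fixed word from the memory-loss property studied there [9], and from the synchronizing blocks of symbolic dynamics [11]. Assigning an interval of speeds to each strongly connected part follows the deterministic analysis in [3]. Worst-case lookahead has been studied for delay games [12] and for safety control [13], and logarithmic lookahead appears in queueing control [14, 15]. To our knowledge, none of these results covers unbounded firing times under hard time windows.

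### Notation

We write $\oplus,\otimes$ for the max-plus matrix operations, $E_\otimes$ for the identity matrix, $\preceq$ for the entrywise order, and $A^\sharp=-A^\intercal$. The length of a word $u$ is $|u|$. The letter $c$ and the symbol $O(\cdot)$ stand for constants that may depend on the system, the Markov chain and $r$, but not on $K$.

## 2 Switched P-time event graphs

### 2.1 General description and dynamics

Let $\Sigma$ be a finite set of *modes*. Each mode $a$ is a P-TEG on the transitions $t_1,\dots,t_n$, with at most one initial token per place. A place from $t_j$ to $t_i$ with $\nu\in\{0,1\}$ tokens and window $[\tau^-,\tau^+]$ gives the entries $(A_a^\nu)_{ij}=\tau^-$ and $(B_a^\nu)_{ij}=\tau^+$. Missing places give $-\infty$ and $+\infty$, respectively. All finite bounds are rational, and we choose the time unit so that they are integers. As in [2], put

$$P_a=B_a^{1\sharp},\qquad I_a=A_a^1\oplus E_\otimes,\qquad C_a=A_a^0\oplus B_a^{0\sharp}.$$

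A *trajectory* for a word $w=w_0\cdots w_{K-1}$ is a sequence $x(0),\dots,x(K)\in\mathbb R^n$ such that, for $0\le k<K$,

$$C_{w_k}\otimes x(k)\preceq x(k),\qquad I_{w_k}\otimes x(k)\preceq x(k+1),\qquad P_{w_k}\otimes x(k+1)\preceq x(k).$$

The term $E_\otimes$ makes trajectories non-decreasing. The *makespan* of a trajectory is $\max_i x_i(K)$.

The *orders* $w_0,w_1,\dots$ form an irreducible Markov chain on $\Sigma$, with any initial distribution. A word is *admissible* if each pair of consecutive letters is a transition of positive probability. For independent orders with full support, every word is admissible. An *extension* of $u$ is an admissible word with prefix $u$.

### 2.2 Dynamics and precedence graphs

The graph $\mathcal G(w)$ has nodes $(i,k)$ for $1\le i\le n$ and $0\le k\le|w|$. The nodes with a given $k$ form a *column*. The letter $w_k=a$ contributes the following arcs, whenever their weights are finite:

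- $(j,k)\to(i,k)$, of weight $(C_a)_{ij}$;
- $(j,k)\to(i,k+1)$, of weight $(I_a)_{ij}$;
- $(j,k+1)\to(i,k)$, of weight $(P_a)_{ij}$.

A trajectory is a function on the nodes that increases along each arc by at least the weight of that arc. The graph $\mathcal G(uv)$ is obtained by gluing $\mathcal G(u)$ and $\mathcal G(v)$ along one column.

It is classical that $w$ has a trajectory if and only if $\mathcal G(w)$ has no circuit of positive weight [16]. In that case, let $d(\xi,\eta)$ be the largest weight of a path from $\xi$ to $\eta$. We allow the empty path, and put $d=-\infty$ if there is no path.

**Proposition 1.** *Let $w$ be a nonempty word that has a trajectory.*

1. *Values $y$ prescribed on a set of nodes extend to a trajectory if and only if $y(\eta)-y(\xi)\ge d(\xi,\eta)$ for all $\xi,\eta$ in that set.*
2. *The least non-negative trajectory is $x^*(\eta)=\max_\xi d(\xi,\eta)$.*
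3. *Every finite value of $d$ satisfies $|d|\le c|w|$.*

*Proof.* The formula in item 2 defines a non-negative trajectory, and summing inequalities along paths shows that it is the least one. The same summation gives necessity in item 1. For sufficiency, take the maximum of $x^*-M$ and of the functions $y(\xi)+d(\xi,\cdot)$, with $M$ large. Item 3 holds because longest paths can be taken elementary. ∎

We call $x^*$ the *earliest trajectory*. It depends, in general, on all of $w$.

## 3 Structural properties

**Definition 1 (Weak consistency).** A switched P-TEG is *weakly consistent* if every admissible finite word has a trajectory.

For a single mode, this is the property introduced in [2].

**Definition 2 (Scheduler).** A *scheduler* for batch size $K$ assigns vectors $x(0),\dots,x(K)$ to each admissible $w\in\Sigma^K$. It has *preview* $L$ if each $x(k)$ depends only on the first $\min(k+L,K)$ orders. It *succeeds* on $w$ if these vectors form a non-negative trajectory for $w$.

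Preview is measured in orders, not in time units. The main result is the following.

**Theorem 1.** *Consider a switched P-TEG with finitely many modes and rational windows, whose orders form an irreducible Markov chain.*

**(a)** *If the system is not weakly consistent, there is $\varepsilon>0$ such that $w_0\cdots w_{K-1}$ has a trajectory with probability $O(e^{-\varepsilon K})$.*

**(b)** *If it is weakly consistent, there is a constant $\chi\ge0$ with the following property. For every $r>0$ there is $C$ such that, for all large $K$, some scheduler with preview at most $C\log K$ satisfies all of the following with probability at least $1-K^{-r}$:*

1. *it succeeds;*
2. *$0\le x_i(k)-x_i^*(k)\le C\sqrt{K\log K}$ for all $i$ and $k$;*
3. *the makespans of $x$ and $x^*$ are within $C\sqrt{K\log K}$ of $\chi K$.*

Part (a) is immediate. Some admissible word $u$ has no trajectory, so neither has any word that contains $u$. By irreducibility, the waiting time for $u$ has an exponential tail. Part (b) is proved in Section 5.

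If no failure at all is tolerated, the fixed preview can be replaced by one that adapts to the orders.

**Theorem 2.** *A switched P-TEG with finitely many modes and rational windows is weakly consistent if and only if there is a nonempty admissible word $s$ with the following property. For every $K$, some scheduler succeeds on all admissible words of length $K$, and its $x(k)$ depends only on the orders up to the end of the first occurrence of $s$ that starts at or after position $k$. If there is no such occurrence, $x(k)$ may depend on the whole batch.*

The word $s$ does not depend on $K$. For Markov orders, the lookahead used at each step therefore has an exponential tail, uniformly in $K$.

### 3.1 Some simple examples

The next two systems show that the bounds of Theorem 1(b) cannot be improved in general.

**Example 1 (Logarithmic preview is necessary).** Take two transitions and three independent, equally likely modes. In mode $\mathsf r$, both transitions have a marked self-loop with window $[1,1]$. Mode $\mathsf a$ imposes only $x_1(k)\ge x_2(k)+1$, and mode $\mathsf b$ only $x_2(k)\ge x_1(k)+1$. The system is weakly consistent: at the start, and after each $\mathsf a$ or $\mathsf b$, choose $x_1-x_2=\pm1$ according to the next letter other than $\mathsf r$.

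Consider a scheduler with preview $L$, and fix the first $k$ orders. The vector $x(k)$ is the same for the continuations $\mathsf r^L\mathsf a$ and $\mathsf r^L\mathsf b$. Since $\mathsf r$ preserves $x_1-x_2$, the scheduler fails on at least one of them. Applying this to disjoint windows bounds the probability of success by

$$\bigl(1-3^{-L-1}\bigr)^{\lfloor K/(L+1)\rfloor}.$$

This tends to zero if $L\le\frac12\log_3K$. The same argument shows that success on *all* words requires $L\ge K$.

**Example 2 (The delay bound is necessary).** We randomize the weakly consistent but inconsistent example of [2]. The transition $t_1$ has a marked self-loop with window $[\alpha_k,\alpha_k]$, where the $\alpha_k$ are independent and uniform on $\{2,4\}$. The transition $t_2$ has a marked self-loop with window $[1,1]$. An empty place imposes $x_2(k)\ge x_1(k)$. Then

$$x_2^*(0)=S:=\sum_{k=0}^{K-2}(\alpha_k-1).$$

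Suppose that a scheduler with preview at most $K/2$ succeeds with delay at most $R$. Then $S\in[x_2(0)-R,\,x_2(0)]$. Given the orders on which $x_2(0)$ depends, $S$ is a constant plus twice a fair binomial variable with at least $K/2-1$ trials. By the standard lower bound for binomial tails, $S$ misses any interval of length $R\le K/c$ with probability at least $c^{-1}e^{-cR^2/K}$. A failure probability of $K^{-r}$ therefore forces $R=\Omega(\sqrt{K\log K})$.

## 4 Synchronizing words

From now on, the system is weakly consistent. For a nonempty admissible word $u$, put

$$z_u(i,i')=d\bigl((i,0),(i',0)\bigr)\quad\text{in }\mathcal G(u).$$

These values are integers or $-\infty$, and they can only increase when $u$ is extended. We say that $y\in\mathbb R^n$ *starts* $u$ if it is the first vector of a trajectory for $u$. By Proposition 1, this means that $y_{i'}-y_i\ge z_u(i,i')$ for all $i,i'$.

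**Definition 3 (Saturated word).** A pair $(i,i')$ is *frozen* at $s$ if $z_u(i,i')=z_s(i,i')$ for every extension $u$ of $s$. It is *unbounded* at $s$ if every extension of $s$ has further extensions on which $z(i,i')$ is arbitrarily large. The word $s$ is *saturated* if every pair is frozen or unbounded at $s$.

Both properties of a pair pass to extensions. The point of the definition is that, after a saturated word, finitely many futures always have a common worst case.

**Lemma 1.** *Every nonempty admissible word has a saturated extension. If $s$ is saturated and $U$ is a finite set of extensions of $s$, then some extension $s^*$ of $s$ satisfies $z_{s^*}\ge z_u$ entrywise for all $u\in U$.*

*Proof.* Treat the pairs one at a time. If a pair is not unbounded at the current word, there is an extension beyond which its value is bounded above. Since the finite values are integers, a further extension attains the supremum. There the pair is frozen.

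For the second claim, extend $s$ once for each unbounded pair, until the value of that pair exceeds its values on $U$. Later extensions do not decrease it. Frozen pairs have the same value on all extensions of $s$. ∎

*Proof of Theorem 2.* A scheduler that always succeeds implies weak consistency. Conversely, let $s$ be saturated and fix $K$. Put $s_0=s$. For $m\ge1$, let $U_m$ consist of those extensions of $s$ that have length at most $K$, or that have the form $us_{m-1}$ with $|u|\le K$. Apply Lemma 1 to $U_m$ and call the resulting word $s_m$. Every vector that starts $s_m$ then starts every word in $U_m$.

Let the occurrences of $s$ in $w$ begin at positions $\kappa_1<\kappa_2<\cdots$. They may overlap, and there are at most $K$ of them. We maintain the invariant that $x(\kappa_j)$ starts $s_{K+1-j}$.

When the first occurrence has been seen, choose a non-negative trajectory for $w_0\cdots w_{\kappa_1-1}s_K$ and follow it up to $\kappa_1$. When occurrence $j+1$ has been seen, let $u$ be the factor of $w$ from $\kappa_j$ to $\kappa_{j+1}$. The word $us$ is admissible and begins with $s$, so $us_{K-j}\in U_{K+1-j}$. Hence $x(\kappa_j)$ starts $us_{K-j}$. Following such a trajectory up to $\kappa_{j+1}$ restores the invariant.

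The suffix of $w$ that begins at the last occurrence lies in every $U_m$, so it can be completed. If $s$ does not occur, use $x^*$. ∎

This scheduler prepares for the worst future, and that can be expensive. In Example 2, any scheduler that never fails and has preview at most $K/2$ typically incurs a delay of order $K$. The next section prepares only for typical futures.

## 5 Scheduling under random orders

We first divide the orders into independent blocks that all have the same connectivity. The transitions then fall into classes. Constraints within a class will be met exactly, and constraints between classes by means of a margin.

### 5.1 Patterns and classes

The *pattern* $\beta(u)$ of a nonempty word is the reachability relation of $\mathcal G(u)$, restricted to its first and last columns. A path in $\mathcal G(uv)$ can be split at its visits to the glued column. Hence $\beta(uv)$ depends only on $\beta(u)$ and $\beta(v)$, and the patterns form a finite semigroup.

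Fix a mode $o$. A *loop* is a word $u$ that begins with $o$ and is such that $uo$ is admissible. Products of loops are loops, so their patterns form a subsemigroup $\mathcal S$. We use the classical fact that every finite semigroup contains an idempotent $e$ for which $e\mathcal Se$ is a group with identity $e$. Any idempotent of the minimal ideal has this property [17]. Fix such an $e$, and call a loop with pattern $e$ a *segment*. Products of segments are segments.

**Lemma 2.** *Let $p$ be a segment. For every extension $v$ of $p$ there is a word $v'$, of length bounded independently of $v$, such that $vv'p$ is a segment.*

*Proof.* By irreducibility, a bounded number of letters extends $v$ to a loop $v_1$. Since $v_1$ begins with $p$, we have $e\beta(v_1)=\beta(v_1)$. Thus $\gamma=\beta(v_1p)$ lies in $e\mathcal Se$. From a fixed finite list, choose a loop $v_2$ with $e\beta(v_2)e=\gamma^{-1}$. Then $v_1pv_2p$ is a segment. ∎

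In a word written as a product of segments, call the columns between consecutive factors *cuts*. Whether a node on one cut reaches a node on another depends only on the patterns before, between and after these cuts. All of these patterns equal $e$. The following relations are therefore independent of the word and of the cuts chosen:

- $i\to_+i'$ if node $i$ of a cut reaches node $i'$ of a later cut;
- $i\to_0i'$ if it reaches node $i'$ of the same cut;
- $i\to_-i'$ if it reaches node $i'$ of an earlier cut.

Concatenating paths shows that their union is a preorder on $\{1,\dots,n\}$. Its equivalence classes are called *classes*. We write $Q'\prec Q$ if $Q'\ne Q$ and the elements of $Q'$ precede those of $Q$. A *$Q$-node* is a node whose row index lies in $Q$. A path between $Q$-nodes on cuts meets every cut only in $Q$-nodes.

A class is *forward* if $\to_+$ relates two of its elements, possibly equal. It is *backward* if $\to_-$ does, and *two-way* if both hold.

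**Lemma 3.** *Let $i,i'\in Q$. If $Q$ is forward, then $i\to_+i'$. If $Q$ is backward, then $i\to_-i'$. If $Q$ is two-way, or neither forward nor backward, then $i\to_0i'$.*

*Proof.* Suppose $i_0\to_+i_1$ within $Q$. In a long product of segments, go from $i$ to $i_0$ while moving by at most one cut. Then go to $i_1$ three cuts later, and finally to $i'$ while moving by at most one cut. This gives $i\to_+i'$. The backward case is symmetric. In a two-way class, combine one step forward with one step backward. In the remaining case, $\to_0$ is the only relation available. ∎

**Lemma 4.** *There is a segment $p$, with $|p|\ge|\Sigma|$, at which every pair of elements of the same two-way class is frozen.*

*Proof.* Extend any segment to a saturated word by Lemma 1, and then to a segment by Lemma 2. Let $p$ be a sufficiently high power of the result. It is still saturated.

Let $i,i'$ belong to a two-way class. There is a path from $i'$ to $i$ on the middle cut of $\mathcal G(pp)$. For every extension $u$ of $p$, the word $pu$ is admissible and its graph contains this path. Since that graph has no positive circuit, $z_u(i,i')$ is bounded above independently of $u$. The pair is thus not unbounded, so it is frozen. ∎

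We fix this $p$. The next lemma says that distances within a class are local.

**Lemma 5.** *In a product of segments, let $\xi,\eta$ be $Q$-nodes on two cuts, which may coincide. Let $u$ be the factor between these cuts, enlarged by one segment on each side. If $\xi$ reaches $\eta$, then $|d(\xi,\eta)|\le c|u|$.*

*Proof.* The node $\xi$ already reaches $\eta$ in $\mathcal G(u)$, which gives the lower bound. If a longest path stays in $\mathcal G(u)$, the upper bound follows from Proposition 1. Otherwise, the path visits a cut outside the range between $\xi$ and $\eta$, and returns. Then $Q$ is two-way. By Lemma 3, $\eta$ reaches $\xi$ in $\mathcal G(u)$, along a path of weight at least $-c|u|$. The absence of positive circuits gives the upper bound. ∎

### 5.2 Blocks and speeds

A *block* is a segment of the form $p^3vp^3$. Since $e$ is idempotent, it factors into the five segments $p,\ p,\ pvp,\ p,\ p$.

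Let $u$ be a nonempty product of blocks. For a forward class $Q$, let $D_Q^+(u)$ be the largest weight of a path in $\mathcal G(u)$ from a $Q$-node of the first column to a $Q$-node of the last. For a backward class, let $-D_Q^-(u)$ be the largest weight of such a path in the opposite direction.

**Lemma 6.** *Suppose that a product of segments contains $p,u,p$ as consecutive factors. Let $\xi$ be any $Q$-node at the beginning of $u$, and $\eta$ any $Q$-node at its end. Then, uniformly in $u$ and in the rest of the word,*

$$d(\xi,\eta)=D_Q^+(u)+O(1)\ \text{ if $Q$ is forward},\qquad d(\eta,\xi)=-D_Q^-(u)+O(1)\ \text{ if $Q$ is backward}.$$

*Moreover,*

$$|D_Q^\pm(u)|\le c|u|,\qquad D_Q^\pm(uv)=D_Q^\pm(u)+D_Q^\pm(v)+O(1),\tag{1}$$

*and $D_Q^+(u)\le D_Q^-(u)+O(1)$ if $Q$ is two-way.*

*Proof.* We treat the forward case, as the other is symmetric. Refine $u$ into the segments $p,p,u',p,p$.

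A longest path from $\xi$ to $\eta$ exists by Lemma 3. It contains a subpath that crosses $\mathcal G(u)$ between $Q$-nodes. The part before this subpath joins two $Q$-nodes on one cut, and so does the part after it. Both have weight at most $c$ by Lemma 5. Thus $D_Q^+(u)$ is finite and $d(\xi,\eta)\le D_Q^+(u)+O(1)$.

Conversely, take a path that attains $D_Q^+(u)$. Let $\xi'$ be its first node on the cut after the first $p$, and $\eta'$ its last node on the cut before the last $p$. By Lemma 5, the parts before $\xi'$ and after $\eta'$ have weight at most $c$. By Lemmas 3 and 5, they can be replaced by paths from $\xi$ to $\xi'$ and from $\eta'$ to $\eta$ of weight at least $-c$. This proves the reverse inequality.

The first bound in (1) is Proposition 1. For the second, work in $\mathcal G(puvp)$. The distance across $uv$ is the maximum, over the $Q$-nodes at the junction, of the sum of the two partial distances. The last claim follows by closing a circuit in $\mathcal G(pup)$. ∎

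We now parse the orders. Put in front of them a fictitious prefix $p^3u_0$, where $|u_0|<|\Sigma|$ and $u_0$ is chosen to make $p^3u_0w_0$ admissible. For the analysis, continue the chain beyond $K$. Let $b_0$ be the shortest prefix of the resulting sequence that is a block and is followed by $p^3$. Remove $b_0$ and repeat, to obtain $b_1,b_2,\dots$.

Whatever has been read of the current block, Lemma 2 supplies a continuation of bounded length that completes it and appends $p^3$. Hence block lengths have exponential tails. The moment at which $b_jp^3$ has been read is a stopping time, and the chain is then in the last mode of $p$. By the strong Markov property, $b_1,b_2,\dots$ are independent and identically distributed. Put

$$\mu=\mathbb E|b_1|,\qquad \Delta=\sqrt{K\log K}.$$

**Lemma 7.** *There are constants $\lambda_Q^+$ for the forward classes and $\lambda_Q^-$ for the backward classes, with $\lambda_Q^+\le\lambda_Q^-$ for two-way classes, such that the following holds. For large $K$, there is an event $\mathcal A$ of probability at least $1-K^{-r}$ on which, for all $0\le j<j'\le K+2$,*

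$$|b_j|=O(\log K),\qquad |b_j\cdots b_{j'-1}|=\mu(j'-j)+O(\Delta),$$

$$D_Q^\pm(b_j\cdots b_{j'-1})=\lambda_Q^\pm(j'-j)+O(\Delta).$$

*Proof.* The first estimate follows from the exponential tails and a union bound.

Let $D$ be one of the functions $D_Q^\pm$, or the length, and put $X_m=D(b_1\cdots b_m)$. By (1), the sequence $\mathbb EX_m$ is additive up to a constant. Apply Fekete's lemma to the subadditive sequence $\mathbb EX_m+c$ and to the superadditive sequence $\mathbb EX_m-c$. This gives $\mathbb EX_m=\lambda m+O(1)$ for some $\lambda$. The inequality $\lambda_Q^+\le\lambda_Q^-$ follows from Lemma 6.

Again by (1), replacing one block $b_t$ by $b_t'$ changes $X_m$ by at most $c(|b_t|+|b_t'|)$. The increments $Y_t$ of the martingale $\mathbb E[X_m\mid b_1,\dots,b_t]$ therefore satisfy $|Y_t|\le c(|b_t|+\mu)$. Using $e^y\le1+y+y^2e^{|y|}$ and the exponential tails, we obtain

$$\mathbb E\bigl[e^{\theta Y_t}\mid b_1,\dots,b_{t-1}\bigr]\le e^{c\theta^2}$$

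for all sufficiently small $|\theta|$. Taking $\theta=\pm\Delta/K$ yields, for $m\le K+2$,

$$\mathbb P\bigl(|X_m-\mathbb EX_m|>A\Delta\bigr)\le 2K^{c-A}.$$

For $A$ large, a union bound covers all intervals with $j\ge1$. By (1), including $b_0$ adds only $O(\log K)$. ∎

Put $\lambda_Q^+=-\infty$ if $Q$ is not forward, and $\lambda_Q^-=+\infty$ if $Q$ is not backward. The *speeds* of $Q$ are the real numbers in $[\lambda_Q^+,\lambda_Q^-]$.

### 5.3 Exact solutions within a class

Let $\mathcal G_j=\mathcal G(p\,b_0\cdots b_{j-1}\,p)$, so that $\mathcal G_1\subset\mathcal G_2\subset\cdots$. The cut just before $b_j$ is *checkpoint $j$*, and its nodes are denoted by $\langle i,j\rangle$. For $j\ge1$, checkpoint $j$ lies at a column $\tau_j>0$ of the real order sequence. It is recognized once $\tau_j+3|p|$ orders have been read.

**Lemma 8.** *For every class $Q$ and every speed $\sigma$ of $Q$, there are real numbers $\varphi_{Q,\sigma}\langle i,j\rangle$, for $i\in Q$ and $j\ge1$, with the following properties.*

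1. *$\varphi_{Q,\sigma}\langle i,j\rangle$ depends only on $b_0,\dots,b_{j-1}$.*
2. *In every $\mathcal G_m$, a path between $Q$-nodes $\xi,\eta$ on checkpoints $1,\dots,m$ has weight at most $\varphi_{Q,\sigma}(\eta)-\varphi_{Q,\sigma}(\xi)$.*
3. *On $\mathcal A$, we have $\varphi_{Q,\sigma}\langle i,j\rangle=\sigma j+O(\Delta)$ for $j\le K$.*

*Proof.* Fix $q\in Q$. For forward and backward classes, respectively, define

$$\varphi^+\langle i,j\rangle=d\bigl(\langle q,0\rangle,\langle i,j\rangle\bigr),\qquad \varphi^-\langle i,j\rangle=-d\bigl(\langle i,j\rangle,\langle q,0\rangle\bigr),$$

with distances taken in $\mathcal G_j$. These values are finite by Lemma 3.

We claim that they are unchanged if $\mathcal G_j$ is replaced by $\mathcal G_m$ with $m>j$. Split a longest path in $\mathcal G_m$ at its visits to checkpoint $j$. Each part to the right of the checkpoint joins two of its $Q$-nodes. If such a part leaves the copy of $\mathcal G(p)$ that follows the checkpoint, then it visits the cut at the end of that copy and returns. In that case $Q$ is two-way, and the pair of endpoints is frozen at $p$ by Lemma 4. The part can thus be replaced by a path in $\mathcal G(p)$ of no smaller weight. This proves the claim.

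The triangle inequality in $\mathcal G_m$ now gives property 2 for $\varphi^\pm$. Lemmas 6 and 7 give $\varphi^\pm\langle i,j\rangle=\lambda_Q^\pm j+O(\Delta)$ on $\mathcal A$. It remains to distinguish four cases.

- If $Q$ is two-way, write $\sigma$ as a convex combination of $\lambda_Q^+$ and $\lambda_Q^-$. Take the same combination of $\varphi^+$ and $\varphi^-$.
- If $Q$ is forward only, take $\varphi^++(\sigma-\lambda_Q^+)j$. The added term is non-decreasing in $j$, and no path between $Q$-nodes leads to an earlier checkpoint.
- If $Q$ is backward only, take $\varphi^-+(\sigma-\lambda_Q^-)j$. The added term is non-increasing in $j$, and no such path leads to a later checkpoint.
- Otherwise, a path between $Q$-nodes on checkpoints visits only one cut, so it lies in the copy of $\mathcal G(pp)$ around that cut. Take $\psi(i)+\sigma j$, where $\psi(i)$ is the distance from $q$ to $i$ on the middle cut of $\mathcal G(pp)$. ∎

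### 5.4 The scheduler

Number the classes by distinct ranks $\rho(Q)\in\{1,\dots,n\}$ that increase along $\prec$. In this order, define functions on $[0,1]$ by

$$g_Q=\max\bigl(\{0\}\cup\{f_{Q'}:Q'\prec Q\}\bigr),$$

$$f_Q(t)=\max\bigl\{g_Q(t),\ \ g_Q(0)+\lambda_Q^+t,\ \ g_Q(1)-\lambda_Q^-(1-t)\bigr\}.\tag{2}$$

The second term is omitted if $Q$ is not forward, and the third if $Q$ is not backward. The function $f_Q$ will describe the earliest firing times of $Q$ on the scale of the whole batch.

**Lemma 9.** *On $[0,1]$, $f_Q$ is a maximum of finitely many affine functions $\alpha+\sigma t$ whose slopes are speeds of $Q$.*

*Proof.* By induction, $f_Q$ is convex and piecewise affine, so it is the maximum of its affine pieces.

Let $Q$ be forward. Then $f_Q(0)$ equals $g_Q(0)$ or, possibly if $Q$ is two-way, $g_Q(1)-\lambda_Q^-$. In the first case, the second term of (2) gives $f_Q(t)\ge f_Q(0)+\lambda_Q^+t$. In the second case, the third term gives the same inequality, because $\lambda_Q^-\ge\lambda_Q^+$. By convexity, all slopes are at least $\lambda_Q^+$. The symmetric argument at $t=1$ bounds them by $\lambda_Q^-$ when $Q$ is backward. ∎

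Let $J$ be the number of checkpoints $j\ge1$ with $\tau_j+3|p|\le K$. On $\mathcal A$, we have $J=K/\mu+O(\Delta)$. We can therefore fix a deterministic $H=K/\mu+O(\Delta)$ such that $J\le H$ on $\mathcal A$. Let $M$ be a large constant, chosen below.

**Algorithm 1 (Scheduling a batch of $K$ orders).**

1. Parse the orders into blocks. Call checkpoint $j$ *active* if $n<j\le J-n$.
2. For $i\in Q$ and active $j$, set
$$y\langle i,j\rangle=\max_{(\alpha,\sigma)}\bigl(H\alpha+\varphi_{Q,\sigma}\langle i,j\rangle\bigr)+\rho(Q)M\Delta,$$
where $(\alpha,\sigma)$ ranges over the affine functions of Lemma 9.
3. The active checkpoints divide $w$ into *pieces*. Output $y$ at the active nodes. At every other node $\eta$, output
$$x(\eta)=\max\Bigl\{\max_\xi d(\xi,\eta),\ \max_{\xi\text{ active}}\bigl(y(\xi)+d(\xi,\eta)\bigr)\Bigr\},\tag{3}$$
where the nodes $\xi$ and the distances are taken in the piece that contains $\eta$.

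On $\mathcal A$, every piece has length $O(\log K)$. To compute $x(k)$, one needs the piece containing $k$ and the values of $y$ at its ends. One also needs to know which nearby checkpoints are active, and this is settled by $O(n)$ further blocks or by the end of the batch. By Lemma 8, all this is determined by the first $k+O(\log K)$ orders.

We thus obtain a scheduler with preview $O(\log K)$: it outputs the value of Algorithm 1 whenever the visible orders determine it, and zero otherwise. On $\mathcal A$, it coincides with Algorithm 1. Lemmas 8 and 9 give, on $\mathcal A$,

$$y\langle i,j\rangle=Hf_Q(j/H)+\rho(Q)M\Delta+O(\Delta),\tag{4}$$

with an error constant that does not depend on $M$.

**Lemma 10.** *If $M$ is large enough, the scheduler succeeds on $\mathcal A$.*

*Proof.* Formula (3), applied to all nodes of a piece, defines a non-negative trajectory for that piece. It suffices to show that it returns $y(\eta)$ at each active node $\eta$, since the pieces then fit together.

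Finite distances in a piece are $O(\log K)$. As $f_Q\ge0$, equation (4) shows that $y(\eta)$ dominates the first term of (3) when $M$ is large.

For the second term, let $\xi$ be an active node of the piece that reaches $\eta$. Let $Q'$ and $Q$ be the classes of $\xi$ and $\eta$. The piece is a subgraph of some $\mathcal G_m$, so either $Q'=Q$ or $Q'\prec Q$.

If $Q'=Q$, then $y(\eta)-y(\xi)\ge d(\xi,\eta)$ by Lemma 8, because this inequality is preserved by adding constants and by taking maxima.

If $Q'\prec Q$, then $f_Q\ge f_{Q'}$ and $\rho(Q)\ge\rho(Q')+1$. The two checkpoints are equal or adjacent, and the functions $f$ are Lipschitz. Hence (4) gives $y(\eta)-y(\xi)\ge M\Delta-O(\Delta)$. For large $M$, this exceeds $d(\xi,\eta)=O(\log K)$. ∎

It remains to show that complete information would not allow much earlier firings.

**Lemma 11.** *On $\mathcal A$, for $i\in Q$ and $\rho(Q)<j\le J-\rho(Q)$,*

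$$x^*\langle i,j\rangle\ge Hf_Q(j/H)-O(\Delta).$$

*Proof.* We use induction on $\rho=\rho(Q)$. All paths below run between checkpoints in $\{2,\dots,J\}$ and use at most one further copy of $p$ on each side. They therefore lie in the real graph $\mathcal G(w)$.

Let $Q'\prec Q$ and $i'\in Q'$. One of the three relations leads from $i'$ to $i$. So, for some $j'\in\{j-1,j,j+1\}$, there is a path from $\langle i',j'\rangle$ to $\langle i,j\rangle$ of weight at least $-O(\log K)$. The induction hypothesis applies at $j'$. Together with $x^*\ge0$, this gives

$$x^*\langle i,j\rangle\ge Hg_Q(j/H)-O(\Delta)\tag{5}$$

throughout the stated range.

Suppose that $Q$ is forward and $j>\rho+1$. By Lemmas 6 and 7, there is a path from $\langle i,\rho+1\rangle$ to $\langle i,j\rangle$ of weight $\lambda_Q^+j+O(\Delta)$. Applying (5) at its first node yields

$$x^*\langle i,j\rangle\ge Hg_Q(0)+\lambda_Q^+j-O(\Delta).$$

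For $j=\rho+1$, this follows directly from (5).

If $Q$ is backward, start instead from $\langle i,J-\rho\rangle$ and use $H-J=O(\Delta)$. The result is

$$x^*\langle i,j\rangle\ge Hg_Q(1)-\lambda_Q^-(H-j)-O(\Delta).$$

These bounds cover all three terms of (2). ∎

*Proof of Theorem 1(b).* We work on $\mathcal A$, with $K$ large and $M$ fixed as in Lemma 10. That lemma proves success, and success implies $x\ge x^*$.

By (4) and Lemma 11, we have $y\le x^*+C\Delta$ at all active nodes, for some constant $C\ge0$. On each piece, $x^*+C\Delta$ is thus a non-negative trajectory that dominates the prescribed values. Formula (3) gives the least such trajectory. Hence $x\le x^*+C\Delta$ everywhere.

Finally, put

$$\chi=\frac1\mu\max_Qf_Q(1).\tag{6}$$

Apply Lemma 11 at checkpoint $J-n$. Since $x^*$ is non-decreasing, its makespan is at least $\chi K-O(\Delta)$. By (3) and (4) on the last piece, the makespan of $x$ is at most $\chi K+O(\Delta)$. ∎

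## 6 Practically motivated example

Consider a flow shop with $n$ machines, such as furnaces, that cannot be left idle once started. An order of type $a$ takes a rational time $\pi_{a,i}>0$ on machine $i$. Let $x_i(k)$ be the time at which order $k$ starts on that machine. In mode $a$, the transition $t_i$ has a marked self-loop with window $[\pi_{a,i},\pi_{a,i}]$. An empty place with window $[\pi_{a,i},\infty]$ leads from $t_i$ to $t_{i+1}$.

Every circuit stays in one row and has weight zero, so the system is weakly consistent. Each machine forms a two-way class. By the renewal-reward theorem, its only speed is $\mu v_i$, where $v_i$ is its stationary mean processing time. The recursion (2) becomes

$$f_1(t)=\mu v_1t,\qquad f_i(t)=f_{i-1}(0)+\mu\max(0,v_{i-1}-v_i)+\mu v_it,$$

and (6) gives

$$\chi=v_n+\sum_{i=2}^n\max(0,v_{i-1}-v_i).$$

For mean times $(3,1,3)$, we obtain $\chi=5$. This exceeds the mean processing time of every machine, because the fast second machine must be started late and the third cannot start before it. The plant almost surely cannot run forever. Nevertheless, with high probability, a batch of announced size $K$ is completed online in time $5K+O(\sqrt{K\log K})$, and complete information would not improve the leading term.

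Suppose instead that the waiting time between two consecutive machines with different means is bounded. Some block has different total processing times on these machines, and repeating it violates a constraint. Weak consistency is lost, and Theorem 1(a) applies.

## 7 Final remarks

For finitely many modes, rational windows and irreducible Markov orders, weak consistency is necessary and sufficient for completing long batches with high probability. When it holds, logarithmic preview attains the offline makespan up to $O(\sqrt{K\log K})$. Our results are asymptotic. The constants depend on the word $p$, whose length we have not bounded, and they may be very large.

Three questions are left for future work:

1. How short can a synchronizing word be, and how efficiently can one be found?
2. Which systems need less than logarithmic preview, or less than square-root delay?
3. What remains true when the batch size is not announced, or when the windows have continuous distributions?

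## References

[1] W. Khansa, J.-P. Denat and S. Collart-Dutilleul. P-time Petri nets for manufacturing systems. *Proc. WODES*, 1996.

[2] D. Zorzenon, J. Balun and J. Raisch. Weak consistency of P-time event graphs. arXiv:2206.00478, 2022.

[3] A. Munier Kordon. A graph-based analysis of the cyclic scheduling problem with time constraints: schedulability and periodicity of the earliest schedule. *Journal of Scheduling* 14, 2011.

[4] D. Zorzenon and J. Raisch. Infinite precedence graphs for consistency verification in P-time event graphs. arXiv:2504.05056, 2025.

[5] D. Zorzenon and J. Raisch. Controlled invariance in fully actuated max-plus linear systems with precedence semimodules. arXiv:2503.03357, 2025.

[6] D. Zorzenon, J. Komenda and J. Raisch. Switched max-plus linear-dual inequalities: cycle time analysis and applications. arXiv:2305.02934, 2023.

[7] D. Zorzenon, N. Zaiets and J. Raisch. Switched max-plus linear-dual inequalities for makespan minimization: the case study of an industrial bakery shop. arXiv:2211.07601, 2022.

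[8] F. Baccelli, G. Cohen, G. J. Olsder and J.-P. Quadrat. *Synchronization and Linearity*. Wiley, 1992.

[9] J. Mairesse. Products of irreducible random matrices in the (max,+) algebra. *Advances in Applied Probability* 29, 1997.

[10] G. Merlet. Cycle time of stochastic max-plus linear systems. *Electronic Journal of Probability* 13, 2008.

[11] M. Allahbakhshi and A. Quas. Class degree and relative maximal entropy. *Transactions of the AMS* 365, 2013.

[12] F. Klein and M. Zimmermann. How much lookahead is needed to win infinite games? *Logical Methods in Computer Science* 12(3), 2016.

[13] Z. Liu and N. Ozay. Safety control with preview automaton. arXiv:1907.04935, 2019.

[14] J. Spencer, M. Sudan and K. Xu. Queuing with future information. *Annals of Applied Probability* 24, 2014.

[15] R. L. Bray. The lookahead required to bound costs in the overloaded loss network is Θ(log(N)/N). arXiv:2601.14538, 2026.

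[16] P. Butkovič. *Max-linear Systems: Theory and Algorithms*. Springer, 2010.

[17] A. H. Clifford and G. B. Preston. *The Algebraic Theory of Semigroups*, Vol. I. American Mathematical Society, 1961.
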